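# Universal transformations from standard to primal separation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Letchford and Lodi showed that, if a family of integer polyhedra is closed under appending the right-hand side as a new column, then one call to its primal separation problem solves its standard separation problem. They left open the case of travelling salesman polytopes. We consider families that contain the set partitioning polytopes as efficiently constructible faces, or more generally as suitable affine sections. For such a family, one primal call, made at an affine image of the given point, solves standard separation for *every* integer program. The same holds for every well-described family of non-negative polyhedra with membership in $\mathcal{NP}$. For affine transformations, we show that the conditions on the two families cannot be weakened.

The result applies to knapsack, set packing, covering and partitioning, travelling salesman, cut and linear ordering polyhedra, among others. We also remove the closure assumption for 0-1 programs with any prescribed set of permitted rows, and for integer programs with a fixed finite domain and finitely many constraint types.

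**Key words:** Integer programming, separation, primal algorithms, radial cones, travelling salesman problem, constraint satisfaction.

## 1 Introduction

Since the work of Grötschel et al. (1988), separation has been a basic tool in the study of integer polyhedra

$$P_I=\operatorname{conv}\{x\in \mathbb Z^n_+ : Ax\le b\}. \tag{1}$$

Two versions of it arise, the first in dual cutting plane methods and the second in primal ones.

> **The standard separation problem:** *For a polyhedron $P$ and a point $x^*\in\mathbb R^n_+$, return a valid inequality that cuts off $x^*$, or report that $x^*\in P$.*

> **The primal separation problem:** *For a polyhedron $P$, an integer point $\bar x\in P$ and a point $x^*$, return a valid inequality that cuts off $x^*$ and is tight at $\bar x$, or report that there is none.*

A *transformation*, or Karp reduction, is a polynomial-time algorithm for one problem that calls the other at most once. Primal separation can be transformed into standard separation (Padberg and Grötschel 1985; Letchford and Lodi 2002). The main theorem of Letchford and Lodi (2003) goes the other way. It applies to families that contain, along with the polyhedron of $Ax\le b$, the polyhedron of $Ax+bx_{n+1}\le b$. Those authors observed that travelling salesman polytopes escape this argument, and that primal separation for them might be hard only under Turing reductions.

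In this paper we replace the closure assumption by a geometric one, which we call *expressiveness*, and obtain a stronger conclusion.

- Primal separation for an expressive family solves, in one call, standard separation for all polyhedra of the form (1), and for every well-described family with membership in $\mathcal{NP}$. Both conditions are necessary for affine transformations (Theorem 1).
- All the families to which Letchford and Lodi applied their theorem are expressive. So are the travelling salesman, cut, linear ordering and quadratic assignment polytopes (Theorems 2, 3 and 5 and Corollary 3).
- Standard separation for the symmetric travelling salesman polytope on $n$ cities needs only one primal call on $4n$ cities (Theorem 4).
- A family of 0-1 programs defined by a set of permitted rows is either expressive or admits polynomial-time separation. The same is true of a family defined by finitely many constraint types over a fixed finite domain (Theorems 6 and 7). For these families no closure assumption is needed.

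Expressiveness and the closure assumption are logically independent, and we do not claim a transformation for every family of integer polyhedra.

The general theorem is proved in Sect. 2. Sect. 3 treats particular families, and Sect. 4 concludes. We take for granted the basic theory of $\mathcal{NP}$-completeness and of rational polyhedra (Schrijver 1986).

We end the introduction with the closest earlier work. Eisenbrand et al. (2003) proved that optimization and primal separation are Turing-equivalent for 0-1 polytopes. Walter and Weltge (2018) studied extended formulations of the cones underlying primal separation. Maksimenko (2012) and Fiorini et al. (2013) showed that efficiently definable 0-1 polytopes are *projections* of faces of Boolean quadric polytopes. A projection does not by itself yield a transformation, because we do not know what values to give the extra coordinates of $x^*$. Nor does $\mathcal{NP}$-completeness, which transfers a yes/no answer but not a cut. We therefore construct *sections*.

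To do so, we average over random encodings of a certificate. The averaging over colour permutations in Lemma 3 is taken from the zero-knowledge proof of Goldreich et al. (1991). It also underlies the known hardness of testing consistency of marginals (see Liu 2007). Broadbent and Grilo (2019) used a related idea to strengthen a Turing reduction to a Karp reduction for quantum marginals.

## 2 Transformations for general polyhedra

The members of a family are given by strings, such as a pair $(A,b)$ or a number of cities in unary. Adapting a term of Grötschel et al. (1988), we call a family *well-described* if, from the string for a member $P\subseteq\mathbb R^n_+$, one can compute in polynomial time $n$ (in unary) and an integer $\Delta\ge1$ such that

$$P=\{x\in\mathbb R^n_+: Bx\le d\}$$

for some finite system with integer entries of absolute value at most $\Delta$. The system itself need not be known. An *$\mathcal{NP}$-family* is a well-described family in which the statement $x\in P$, for rational $x$, has certificates of polynomial length that can be checked in polynomial time.

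Every family of polyhedra (1) is an $\mathcal{NP}$-family. So is every family of convex hulls of polynomially recognizable sets of integer vectors with a fixed range of non-negative entries. Both facts follow from Carathéodory's theorem and the size bounds in Schrijver (1986, Chaps. 10 and 17).

For a polyhedron $Q$ and a point $y^0\in Q$, the *radial cone* $K(Q,y^0)$ is the set of points satisfying every valid inequality that is tight at $y^0$. We have

$$y\in K(Q,y^0)\iff y^0+\varepsilon(y-y^0)\in Q\ \text{ for some }\varepsilon>0, \tag{2}$$

and all smaller positive $\varepsilon$ then work too. If $y^0$ is integer, every defining inequality that is not tight at $y^0$ has slack at least 1. In that case any $\varepsilon>0$ with $\varepsilon\Delta\|y-y^0\|_1\le1$ can be used in (2).

**Definition 1.** An *affine transformation* from $\mathcal P$ to $\mathcal Q$ is a polynomial-time algorithm that, given $P\in\mathcal P$ in $\mathbb R^n_+$, computes $Q\in\mathcal Q$, an integer point $\bar x\in Q$ and a rational affine map $\sigma$ such that

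$$x\in P\iff\sigma(x)\in K(Q,\bar x)\qquad\text{for all }x\in\mathbb R^n_+ .$$

When one exists, we write $\mathcal P\to\mathcal Q$.

Given such a transformation, we separate $x^*$ from $P$ by one primal call on $(Q,\bar x,\sigma(x^*))$. If the call finds nothing, then $x^*\in P$. If it returns $\alpha y\le\beta$, then $\alpha\sigma(x)\le\beta$ is valid for $P$ and violated by $x^*$.

It does no harm if the primal routine accepts only non-negative points. A negative entry of $\sigma(x^*)$ at a zero entry of $\bar x$ gives a tight violated inequality at once. Other negative entries are removed by moving $\sigma(x^*)$ towards $\bar x$.

Throughout, $H$ denotes a 0-1 matrix with no zero row or column. We write

$$L(H)=\{z\ge0:Hz=\mathbf 1\},\qquad S(H)=\{z\in L(H): z\text{ integer}\},\qquad P(H)=\operatorname{conv}S(H).$$

**Definition 2.** A family $\mathcal Q$ is *expressive* if, given $H$ and $\bar z\in S(H)$, one can compute in polynomial time $Q\in\mathcal Q$, an integer point $\bar x\in Q$ and a rational affine map $g$ such that:

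- **(E1)** for $z\in L(H)$, we have $z\in P(H)$ if and only if $g(z)\in Q$;
- **(E2)** every valid inequality for $Q$ that is tight at $g(\bar z)$ is tight at $\bar x$.

In most examples $g(\bar z)$ is integer, and (E2) is met by taking $\bar x=g(\bar z)$. Our main result is the following.

**Theorem 1.** *Let $\mathcal Q$ be an $\mathcal{NP}$-family of integer polyhedra.*

*(i) If $\mathcal Q$ is expressive and $\mathcal P$ is well-described, then $\mathcal P\to\mathcal Q$ if and only if $\mathcal P$ is an $\mathcal{NP}$-family.*

*(ii) If $\mathcal P\to\mathcal Q$ for every $\mathcal{NP}$-family $\mathcal P$, then $\mathcal Q$ is expressive.*

The members of $\mathcal P$ may be empty or unbounded, and may have fractional vertices.

We need three lemmas. A set $X$ of integer vectors is *given by a circuit* if we have a Boolean circuit such that $v\in X$ exactly when the circuit accepts the binary digits of $v$ together with some values of its remaining inputs. Put $\mu(x)=1+\sum_j x_j$.

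**Lemma 1.** *Given a member $P\subseteq\mathbb R^n_+$ of an $\mathcal{NP}$-family, one can compute in polynomial time a circuit giving a finite set $X\subseteq\mathbb Z_+^{n+1}$ such that, for $x\in\mathbb R^n_+$,*

$$x\in P\iff (x,1)/\mu(x)\in\operatorname{conv}X .$$

*Proof.* Let $M=n!\,\Delta^n$ and $T=(nM+1)\Delta+1$. Let $X$ consist of the following vectors in $\{0,\dots,M\}^{n+1}$:

- (a) the zero vector;
- (b) the vectors $(u,t)$ with $t\ge1$ and $u/t\in P$;
- (c) the vectors $(r,0)$ such that $u/t+Tr\in P$ for some $(u,t)$ of type (b).

Membership in $X$ has certificates of polynomial length, so the Cook–Levin construction supplies the circuit.

Let $C=\{(u,t)\ge0:Bu\le td\}$. Vectors of types (a) and (b) lie in $C$. Suppose that $(r,0)$ is of type (c) and $\beta r\ge1$ for some row $\beta$ of $B$. Then $\beta(u/t+Tr)\ge T-n\Delta M>\Delta$, a contradiction. Hence $X\subseteq C$, which proves the implication from right to left.

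Now let $x\in P$, so that $(x,1)\in C$. The cone $C$ is pointed. By Cramer's rule, it is generated by non-zero integer vectors $v^i$ with entries at most $M$. At least one generator has positive last coordinate, and every such generator is of type (b). The others have the form $(r,0)$ with $r\ge0$ and $Br\le0$, so they are of type (c).

Write $(x,1)/\mu(x)=\sum_i\lambda_iv^i$ with $\lambda\ge0$. The coordinates on the left sum to 1, and those of each $v^i$ sum to at least 1. Thus $\sum_i\lambda_i\le1$. Since $0\in X$, the point lies in $\operatorname{conv}X$. □

The binary digits of an integer are not affine functions of it. The next lemma gives a random encoding whose *expected* digits are.

**Lemma 2.** *Let $X\subseteq\{0,\dots,2^k-1\}^m$ be given by a circuit. One can compute in polynomial time a circuit giving a set $Y\subseteq\{0,1\}^{(2k+1)m}$, and an affine map $\tau:[0,1]^m\to[0,1]^{(2k+1)m}$, such that $v\in\operatorname{conv}X$ if and only if $\tau(v)\in\operatorname{conv}Y$.*

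*Proof.* For each $j=1,\dots,m$, let $y$ contain the $k$ digits of an integer $u_j$, the $k$ digits of an integer $u'_j$, and a carry bit $c_j$. Define the linear map $\rho$ by

$$\rho(y)_j=u'_j-u_j+2^kc_j,$$

and let $Y$ be the set of 0-1 vectors $y$ with $\rho(y)\in X$. A circuit for $Y$ computes $\rho(y)$, checks its range and runs the circuit for $X$.

Let $\tau(v)$ have all digits equal to $1/2$ and $c_j=v_j/2^k$. Then $\rho(\tau(v))=v$, so $\tau(v)\in\operatorname{conv}Y$ implies $v\in\operatorname{conv}X$.

For the converse, extend $\tau$ to $\mathbb R^m$ by the same formula. It suffices to show that $\tau(v)\in\operatorname{conv}Y$ for $v\in X$. Choose each $u_j$ uniformly from $\{0,\dots,2^k-1\}$, and define $u'_j$ and $c_j$ by $u_j+v_j=u'_j+2^kc_j$. The resulting vector always lies in $Y$. Both $u_j$ and $u'_j$ are uniformly distributed, and $c_j=1$ with probability $v_j/2^k$. The expected vector is therefore $\tau(v)$. □

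**Lemma 3.** *Let $Y\subseteq\{0,1\}^m$ be given by a circuit. One can compute in polynomial time a matrix $H$ and an affine map $s:[0,1]^m\to L(H)$ such that $y\in\operatorname{conv}Y$ if and only if $s(y)\in P(H)$.*

*Proof.* Convert the circuit to a 3-CNF formula, and apply the standard reduction to 3-colouring (Garey et al. 1976). This gives a graph $G$ with distinct vertices $o,1,\dots,m$, where $o$ represents 'true', with the following property. For a proper 3-colouring $c$, set $y_i=1$ if $c(i)=c(o)$ and $y_i=0$ otherwise. As $c$ ranges over all proper 3-colourings, these vectors range over exactly $Y$.

Orient the edges of $G$ arbitrarily, and add $m$ further pairs $(o,i)$, called *links*. Introduce a variable $p_{v\alpha}$ for each vertex $v$ and colour $\alpha$. For each edge or link $e=(v,w)$, introduce variables $q_{e\alpha\beta}$. All nine colour pairs are present for a link, and only the six with $\alpha\ne\beta$ for an edge. Let $Hz=\mathbf 1$ consist of all equations

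$$\sum_\alpha p_{v\alpha}=1,\qquad \sum_\beta q_{e\alpha\beta}+\sum_{\gamma\ne\alpha}p_{v\gamma}=1,\qquad \sum_\alpha q_{e\alpha\beta}+\sum_{\gamma\ne\beta}p_{w\gamma}=1 .$$

In a 0-1 solution, $p$ gives each vertex one colour, and $q_e$ has a single 1, located at the colours of the ends of $e$. Thus $S(H)$ corresponds to the proper colourings. The linear map $\pi$ with $\pi_i=\sum_\alpha q_{(o,i)\alpha\alpha}$ sends $S(H)$ onto $Y$.

Define $s(y)$ by $p_{v\alpha}=1/3$, by $q_{e\alpha\beta}=1/6$ on edges, and on the link $e=(o,i)$ by

$$q_{e\alpha\alpha}=y_i/3,\qquad q_{e\alpha\beta}=(1-y_i)/6\quad(\alpha\ne\beta).$$

Substitution shows that $s(y)\in L(H)$ and $\pi(s(y))=y$. So $s(y)\in P(H)$ implies $y\in\operatorname{conv}Y$.

Conversely, let $y\in Y$ and take a colouring that produces it. The six permutations of the colours give six points of $S(H)$, whose average is $s(y)$. As $s$ is affine, $s(\operatorname{conv}Y)\subseteq P(H)$. □

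*Proof of Theorem 1.* (i) Let $\mathcal P$ be an $\mathcal{NP}$-family and let $P\in\mathcal P$. Apply the three lemmas in turn. For $x\in\mathbb R^n_+$, the point

$$z(x)=s\big(\tau((x,1)/\mu(x))\big)$$

lies in $L(H)$, and it lies in $P(H)$ if and only if $x\in P$.

We now use the device of Letchford and Lodi (2003). Let $H'$ be $H$ with a column of ones appended, and let $\bar z=(0,1)$. Then $S(H')$ consists of $\bar z$ and the points $(z,0)$ with $z\in S(H)$. For $z\in L(H)$ and $0<\varepsilon\le1$, the point $(\varepsilon z,1-\varepsilon)$ lies in $L(H')$, and

$$(\varepsilon z,1-\varepsilon)\in P(H')\iff z\in P(H). \tag{3}$$

Obtain $Q$, $\bar x$ and $g$ by applying Definition 2 to $H'$ and $\bar z$. We claim that, for $z\in L(H)$,

$$z\in P(H)\iff g(z,0)\in K(Q,\bar x). \tag{4}$$

If $z\in P(H)$, then $g(z,0)\in Q\subseteq K(Q,\bar x)$ by (E1). Conversely, (E2) gives $K(Q,\bar x)\subseteq K(Q,g(\bar z))$. So if $g(z,0)\in K(Q,\bar x)$, then (2) shows that $g(\varepsilon z,1-\varepsilon)\in Q$ for some $\varepsilon\in(0,1]$. By (E1) and (3), $z\in P(H)$.

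Finally, set

$$\sigma(x)=\bar x+\mu(x)\big(g(z(x),0)-\bar x\big).$$

The bracket is an affine function of $(x,1)/\mu(x)$, and $\mu$ is affine. Hence $\sigma$ is affine, and its coefficients can be computed in polynomial time. Since $\mu(x)>0$ and $K(Q,\bar x)$ is a cone with apex $\bar x$, (4) shows that $\sigma(x)\in K(Q,\bar x)$ if and only if $x\in P$. Thus $\mathcal P\to\mathcal Q$.

In the other direction, suppose that $\mathcal P\to\mathcal Q$. By (2), a rational $x\ge0$ lies in $P$ if and only if $\bar x+\varepsilon(\sigma(x)-\bar x)\in Q$, for an $\varepsilon$ computable in polynomial time. The latter statement has a short certificate, so $\mathcal P$ is an $\mathcal{NP}$-family.

(ii) The polytopes $P(H)$ form an $\mathcal{NP}$-family. Given $H$ and $\bar z$, compute $Q$, $\bar x$ and $\sigma$ as in Definition 1, and let $\Delta$ be the parameter of $Q$. Compute a bound $\Lambda\ge1$ on $\|\sigma(z)-\bar x\|_1$ over the unit cube. Put $\varepsilon=1/(2\Delta\Lambda)$ and $g(z)=\bar x+\varepsilon(\sigma(z)-\bar x)$.

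Then (E1) follows from (2). Moreover, $g(\bar z)$ is the midpoint of $\bar x$ and $\bar x+2\varepsilon(\sigma(\bar z)-\bar x)$, both of which lie in $Q$. This gives (E2). □

**Corollary 1.** *For an expressive $\mathcal{NP}$-family of integer polyhedra, standard separation can be transformed into primal separation for the same family. Deciding whether a point violates a valid inequality tight at $\bar x$ is co-$\mathcal{NP}$-complete in the Karp sense.*

*Proof.* The first statement is Theorem 1 with $\mathcal P=\mathcal Q$. Membership in co-$\mathcal{NP}$ follows from (2). For hardness, apply the construction of Lemma 3 to an arbitrary graph, with no links. The resulting point $s\in L(H)$ lies in $P(H)$ if and only if the graph is 3-colourable. Now use (4). □

## 3 Transformations for specific families

We will verify (E1) by means of the following observation.

**Lemma 4.** *Suppose that $g(S(H))\subseteq Q$, and that there are an affine subspace $W$ and an affine map $\pi$ such that:*

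- *(a) $g(z)\in W$ and $\pi(g(z))=z$ for all $z\in L(H)$;*
- *(b) $\pi(Q\cap W)\subseteq P(H)$.*

*Then (E1) holds.*

*Proof.* By convexity, $g(P(H))\subseteq Q$. If $z\in L(H)$ and $g(z)\in Q$, then $z=\pi(g(z))\in\pi(Q\cap W)\subseteq P(H)$. □

In each application $Q\cap W$ is a face of $Q$, so (b) needs to be checked only on the feasible solutions in that face.

### 3.1 Packing, covering, partitioning and knapsack polyhedra

We begin with the families considered by Letchford and Lodi (2003).

**Theorem 2.** *The set packing, set covering, set partitioning, stable set, 0-1 knapsack and general integer knapsack polyhedra each form an expressive family. Hence so do the polyhedra (1).*

*Proof.* In all cases, $g$ and $\pi$ are the identity and $\bar x=\bar z$. For the first three families, take the polyhedron with matrix $H$ and let $W=\{z:Hz=\mathbf 1\}$. For stable sets, use the same $W$ and the graph in which two columns are adjacent when they share a row.

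For the knapsack families, let $H$ have $m$ rows, and put $\theta=m+1$ and $w_t=\theta^{m+1}+\theta^t$ for $t=1,\dots,m$. Use the constraint $wHz\le w\mathbf 1$, and let $W$ be the hyperplane on which it is tight. Let $z\in W$ be a non-negative integer vector, and put $r=Hz$. We have

$$(m-1)(\theta^{m+1}+\theta^m)<w\mathbf 1<(m+1)\theta^{m+1},$$

so $\sum_tr_t=m$. It follows that $r_t<\theta$ for all $t$ and that $\sum_tr_t\theta^t=\sum_t\theta^t$. Uniqueness of expansions in base $\theta$ gives $r=\mathbf 1$, so $z\in S(H)$. □

### 3.2 Travelling salesman polytopes

For $n\ge3$, let $\mathrm{ATSP}_n$ and $\mathrm{STSP}_n$ be the asymmetric and symmetric travelling salesman polytopes on $n$ cities.

We use the familiar doubling of cities (Jonker and Volgenant 1983). Replace each city $v$ by $v'$ and $v''$. Let $\phi(x)$ equal 1 on the edges $\{v',v''\}$, equal $x_{vw}$ on $\{v'',w'\}$ for $v\ne w$, and vanish elsewhere. The fixed entries define a face of $\mathrm{STSP}_{2n}$ whose tours are exactly the images of the directed tours. As $\phi$ is injective,

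$$\phi(x)\in\mathrm{STSP}_{2n}\iff x\in\mathrm{ATSP}_n. \tag{5}$$

By (2), the same equivalence holds for the radial cones at corresponding tours.

Set partitioning polytopes are known to occur as faces of travelling salesman polytopes (see Maksimenko 2014). To check our definition, we give a direct construction, based on the textbook reduction to the Hamiltonian cycle problem.

**Theorem 3.** *The asymmetric and the symmetric travelling salesman polytopes each form an expressive family.*

*Proof.* By (5), it suffices to treat the asymmetric case. Let $H$ have $k$ columns. Create a city for each row, and cities $h_1,\dots,h_k$, with $h_{k+1}=h_1$. For a column $u$ with ones in rows $t_1,\dots,t_r$, create new cities $p_0,q_0,\dots,p_r,q_r$, and consider the two directed paths

$$F_u:\ h_u,\,p_0,\,q_0,\,t_1,\,p_1,\,q_1,\,\dots,\,t_r,\,p_r,\,q_r,\,h_{u+1},$$

$$B_u:\ h_u,\,q_r,\,p_r,\,q_{r-1},\,p_{r-1},\,\dots,\,q_0,\,p_0,\,h_{u+1}.$$

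All these paths are arc-disjoint. Let $g(z)$ equal $z_u$ on $F_u$, equal $1-z_u$ on $B_u$, and vanish elsewhere. Then $g$ maps $S(H)$ to tours, and we take $\bar x=g(\bar z)$. Let $\pi_u$ read the first arc of $F_u$.

Define $W$ by setting all arcs outside the paths to zero and imposing $x_{p_jq_j}+x_{q_jp_j}=1$ for every pair. These equations define a face, and Lemma 4(a) holds.

Consider a tour in this face and a column $u$. For $1\le j\le r$, the out-degree equation at $p_j$ and the in-degree equation at $q_{j-1}$ give

$$x_{p_jq_j}=1-x_{p_jq_{j-1}}=x_{p_{j-1}q_{j-1}}.$$

So all pairs of the column are traversed in the same direction.

If the direction is from $p_j$ to $q_j$, then each $p_j$ has only one remaining way in and each $q_j$ only one remaining way out. The tour therefore contains $F_u$, and no arc of $B_u$. In the other case it contains $B_u$, and no arc of $F_u$. Since each row city is visited exactly once, $\pi$ maps the tour into $S(H)$. □

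This settles the question raised by Letchford and Lodi (2003).

**Corollary 2.** *Standard separation for any polyhedron (1) can be transformed into primal separation for a symmetric travelling salesman polytope. Deciding whether $x^*$ violates a valid inequality for $\mathrm{STSP}_n$ that is tight at a given tour is strongly co-$\mathcal{NP}$-complete in the Karp sense, even when $6x^*$ is integer.*

*Proof.* Apply Theorem 1 and Corollary 1. The point $s$ in the proof of the latter has entries $1/3$ and $1/6$, so $\phi(g(s,0))$ has entries in $\{0,1/6,\dots,1\}$. □

When the polytope to be separated is itself a travelling salesman polytope, a transformation of linear size is available. Like the construction of Papadimitriou and Steiglitz (1977), it adds one artificial tour to a copy of the original instance.

**Theorem 4.** *For $n\ge3$, standard separation for $\mathrm{ATSP}_n$ has an affine transformation into primal separation for $\mathrm{ATSP}_{2n}$. The same holds for $\mathrm{STSP}_n$ and $\mathrm{STSP}_{4n}$.*

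*Proof.* Take cities $i^-$ and $i^+$ for $i$ modulo $n$. Consider the face of $\mathrm{ATSP}_{2n}$ on which $x_{i^-i^+}+x_{i^+i^-}=1$ for all $i$, and only the following arcs may be used:

$$(i^-,i^+),\qquad (i^-,(i+1)^+),\qquad (i^+,j^-)\quad\text{for all } i,j .$$

Let $\sigma(x)$ equal 1 on $(i^-,i^+)$, equal $x_{ij}$ on $(i^+,j^-)$ for $i\ne j$, and vanish elsewhere. Let $\bar x$ be the tour $1^+,1^-,2^+,2^-,\dots,n^+,n^-$.

Suppose that a tour in the face uses $(i^-,(i+1)^+)$. Then it cannot use $((i+1)^-,(i+1)^+)$, so it uses $((i+1)^-,(i+2)^+)$. By induction it uses no arc $(j^-,j^+)$, and so it equals $\bar x$. The other tours in the face use every arc $(j^-,j^+)$, and they are exactly the images under $\sigma$ of the tours on $n$ cities.

For $0<\varepsilon\le1$, the point $(1-\varepsilon)\bar x+\varepsilon\sigma(x)$ satisfies the equations of the face. If it is a convex combination of tours, its value on $(1^-,1^+)$ forces $\bar x$ to have weight $1-\varepsilon$. Since $\sigma$ is injective, the point lies in $\mathrm{ATSP}_{2n}$ if and only if $x\in\mathrm{ATSP}_n$. The first statement now follows from (2).

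In the symmetric case, put $x'_{ij}=x'_{ji}=x_{\{i,j\}}/2$. An undirected tour is mapped to the midpoint of its two orientations, and $x$ is recovered from $x'$ by adding opposite arcs. Hence $x\in\mathrm{STSP}_n$ if and only if $x'\in\mathrm{ATSP}_n$. Use the point $\phi(\sigma(x'))$ and the tour $\phi(\bar x)$. □

### 3.3 Boolean quadric, cut and linear ordering polytopes

The *Boolean quadric polytope* is

$$\mathrm{BQP}_N=\operatorname{conv}\{(b_ib_j)_{i\le j}:b\in\{0,1\}^N\}.$$

Any two of its vertices are adjacent, so not even a square occurs as a face (see Maksimenko 2014). Here we need the full generality of Definition 2.

**Theorem 5.** *The Boolean quadric polytopes form an expressive family.*

*Proof.* For a row $t$ of $H$, write $u\in t$ if $H_{tu}=1$. Add a dummy index 0 with $z_0=0$, and put $t^+=t\cup\{0\}$. Take a bit $w_{tu}$ for each row $t$ and each $u\in t^+$. Take also a bit $p_{tt'u}$ for each pair of distinct rows and each $u\in t^+\cap t'^+$. Impose the conditions

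$$\sum_{u\in t}w_{tu}=1+(|t|-2)w_{t0}, \tag{6}$$

$$p_{tt'u}=w_{tu}w_{t'u}, \tag{7}$$

$$w_{tu}+w_{t'u}-2p_{tt'u}=w_{t0}+w_{t'0}-2p_{tt'0}. \tag{8}$$

Each condition states the vanishing of a quadratic that is non-negative on 0-1 vectors. For (6) and (8), square the difference of the two sides. For a condition $p=ab$, use the penalty $ab-2ap-2bp+3p$ of Rosenberg (1975). Let $W$ be the affine subspace on which the linearizations of these quadratics vanish. It meets $\mathrm{BQP}_N$ in a face.

Write $\oplus$ for addition modulo 2. Given (7), condition (8) says that $z_u:=w_{tu}\oplus w_{t0}$ does not depend on $t$. Condition (6) says that exactly one $u\in t$ has $z_u=1$. Thus the vertices of the face are obtained by choosing $z\in S(H)$ and arbitrary bits $r_t$, and setting $w_{tu}=r_t\oplus z_u$. Let $\pi_u$ be the linearization of $w_{tu}+w_{t0}-2w_{tu}w_{t0}$, for some fixed row $t$ containing $u$. Then Lemma 4(b) holds.

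Now fix $z\in S(H)$, and choose the $r_t$ independently and uniformly. Each coordinate of the resulting vertex is a product of bits $w_{tu}$, with at most two from any row. Its expectation is a product over the rows involved:

- a row with one bit contributes $1/2$;
- a row with two distinct bits $w_{tu}$ and $w_{tv}$ contributes $(1-z_u-z_v)/2$.

Two factors of the second kind occur only in a coordinate $p_{tt'u}p_{tt'v}$ with $u\ne v$. Its expectation is $(1-z_u-z_v)/4$, because $1-z_u-z_v\in\{0,1\}$. These formulas define an affine map $g$ with $g(S(H))\subseteq\mathrm{BQP}_N$.

It remains to check Lemma 4(a) on all of $L(H)$. The formulas that enter the quadratic for (6) are true expectations whenever $(z_u)_{u\in t}$ is a unit vector, whatever the other entries of $z$. So its linearization vanishes at $g(z)$ for those $z$ and, being affine, for all $z\in L(H)$.

Likewise, the formulas that enter (7), (8) and $\pi_u$ depend on $z_u$ alone, and are true expectations for $z_u\in\{0,1\}$. Hence those linearizations vanish at $g(z)$, and $\pi_u(g(z))=z_u$, for every $z$.

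Finally, let $\bar x$ be the vertex given by $\bar z$ and $r=0$. It has positive weight in the average $g(\bar z)$, so (E2) holds. □

**Corollary 3.** *The cut polytopes of complete graphs, the linear ordering polytopes and the quadratic assignment polytopes each form an expressive family.*

*Proof.* There are explicit affine isomorphisms from $\mathrm{BQP}_N$ onto the cut polytope on $N+1$ nodes (De Simone 1990), and onto faces of the linear ordering and quadratic assignment polytopes on $2N$ objects (Maksimenko 2017; Maksimenko 2014, Theorem 19).

Let $\psi$ be such an isomorphism onto a face of $Q$. Since $\mathrm{BQP}_N$ is full-dimensional, $\psi$ maps its ambient space bijectively onto the affine hull of that face. Thus $\psi(y)\in Q$ if and only if $y\in\mathrm{BQP}_N$. Conditions (E1) and (E2) carry over to $\psi\circ g$ and the vertex $\psi(\bar x)$. □

For cut polytopes, the hardness assertion of Corollary 1 was already known, since membership in the cut cone is $\mathcal{NP}$-complete (Avis and Deza 1991).

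### 3.4 0-1 programs with prescribed rows

Let $\Gamma$ be any set, finite or infinite, of linear inequalities with integer data. Let $\mathcal Q(\Gamma)$ consist of the polytopes $\operatorname{conv}\{x\in\{0,1\}^n:Ax\le b\}$ in which each row is a member of $\Gamma$, up to renaming of variables. Such a family need not be closed under appending $b$ as a column.

**Theorem 6.** *For every $\Gamma$, either $\mathcal Q(\Gamma)$ is expressive or its standard separation problem can be solved in polynomial time. In both cases, standard separation can be transformed into primal separation for the same family.*

*Proof.* In a given row, the *bad* value of a variable is 1 if its coefficient is positive and 0 if it is negative. The other value is *good*. A *conflict* is a minimal set of variables such that the row is violated when they are bad and all others are good. (After complementing variables, this is a minimal cover.) A 0-1 vector satisfies the row if and only if no conflict is entirely bad.

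Suppose first that no conflict of a member of $\Gamma$ contains two variables whose coefficients have the same sign. Then all conflicts have size at most two, and can be listed in polynomial time. Each of them shows infeasibility, fixes a variable, or imposes $x_i\le x_j$. Together with $0\le x\le\mathbf 1$, these conditions form a totally unimodular system, which therefore describes the polytope.

Otherwise, some conflict contains variables $x_i$ and $x_j$ with coefficients of the same sign. Fix the rest of this conflict at bad values, and the remaining variables of the row at good values. By minimality, the row now says precisely that $x_i$ and $x_j$ are not both bad.

Given $H$, take a variable $x_u$ for each column. For every two columns that share a row of $H$, impose a copy of the chosen inequality, with their variables in the roles of $x_i$ and $x_j$ and new variables elsewhere. Let $g(z)$ give the new variables their fixed values. Let it set $x_u=z_u$ if the bad value of $x_i$ is 1, and $x_u=1-z_u$ otherwise. Let $\pi$ recover $z$ from the $x_u$.

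Fixing the new variables defines a face, on which $H\pi(x)\le\mathbf 1$ is valid. Define $W$ by these fixings and the equations $H\pi(x)=\mathbf 1$. Lemma 4 applies, and we take $\bar x=g(\bar z)$. □

### 3.5 Bounded integer programs with prescribed constraint types

Fix a finite set $D\subset\mathbb Z_+$ and a finite set $\Gamma$ of relations $R\subseteq D^r$, of any arities. For instance, each $R$ could be the solution set of some linear inequalities. A *$\Gamma$-system* is a list of constraints $(x_{j_1},\dots,x_{j_r})\in R$ with $R\in\Gamma$, in which repeated variables are allowed. Let $\mathcal Q(D,\Gamma)$ consist of the convex hulls of the solution sets in $D^n$ of such systems.

**Theorem 7.** *For all finite $D$ and $\Gamma$, either $\mathcal Q(D,\Gamma)$ is expressive or its members have linear extended formulations computable in polynomial time. In both cases, standard separation can be transformed into primal separation for the same family.*

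The proof relies on a result about valued constraint satisfaction. An operation $f:D^p\to D$ *preserves* a relation if, applied coordinatewise to any $p$ of its tuples, it gives a tuple of the relation. A *polymorphism* is an operation preserving every member of $\Gamma$. We call $f$ *balanced* if it has positive probability in some distribution on $p$-ary polymorphisms whose mean is the function $(\xi_1+\dots+\xi_p)/p$.

In the terminology of Thapper and Živný, the balanced operations form the support of the language consisting of $\Gamma$ and the unary costs $x$ and $-x$. For this language their results read as follows (Thapper and Živný 2017, Theorem 3.3 and Sect. 5; see also Thapper and Živný 2018).

> *Suppose that $|D|\ge2$ and that the identity is the only unary balanced operation. Then at least one of the following holds.*
>
> *(A) For every $\Gamma$-system and every integer linear objective, the $(2,3)$ Sherali–Adams relaxation has the same optimal value as the system itself, and is infeasible if the system is.*
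>
> *(B) There are $d\ge1$, a set $U\subseteq D^d$ and a map $h$ from $U$ onto a non-trivial finite Abelian group such that every balanced operation preserves, for each group element $\gamma$, the relation*
> $$R_\gamma=\{(u^1,u^2,u^3)\in U^3:h(u^1)+h(u^2)+h(u^3)=\gamma\}\subseteq D^{3d}.$$

Those authors used this to classify the complexity of optimization. We need an affine embedding in place of $\mathcal{NP}$-hardness. The choice of $a$ and $b$ below is modelled on their hardness argument, and the system $I$ on their Lemma 2.9.

*Proof of Theorem 7.* Suppose that some unary balanced operation moves a value $\delta\in D$. A solution with an entry $\delta$ is then the mean of its images under a distribution of polymorphisms, and not all these images equal it. So it is not a vertex. We may therefore delete $\delta$ from $D$, together with all tuples containing it, without changing any polytope. After finitely many deletions, either $|D|=1$, which is trivial, or the quoted result applies.

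In case (A), the relaxation is a linear program of polynomial size whose feasible region does not depend on the objective. Its projection to $x$-space has the same minimum as the polytope in every integer direction, so the two are equal. Standard separation is then solved by linear programming, without any primal call.

In case (B), choose a linear function $\ell$ that is injective on $D^d$. Let $a$ maximize $\ell$ over $U$, and let $b$ maximize it over $\{u\in U:h(u)\ne h(a)\}$. Put $R=R_\gamma$ with $\gamma=2h(a)+h(b)$. Every triple in $R$ has an entry $u$ with $h(u)\ne h(a)$. Hence the maximizers of $\ell(u^1)+\ell(u^2)+\ell(u^3)$ over $R$ are exactly

$$(b,a,a),\qquad(a,b,a),\qquad(a,a,b). \tag{9}$$

List the tuples of $R$ as $\rho^1,\dots,\rho^p$. Let $I$ be the $\Gamma$-system with one variable $f(\xi)$ for each $\xi\in D^p$, whose constraints say that $f$ is a polymorphism. The $p$ coordinate projections are solutions. Let $F_0$ be the smallest face of the polytope of $I$ that contains their centroid. A solution lies in $F_0$ if and only if it has positive weight in some representation of the centroid as a convex combination of solutions, that is, if and only if it is balanced.

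The map $f\mapsto f(\rho^1,\dots,\rho^p)$ reads $3d$ coordinates of $f$, so it is linear. It sends the solutions in $F_0$ into $R$ by (B), and onto $R$ because of the projections. Maximizing $\ell(u^1)+\ell(u^2)+\ell(u^3)$ therefore gives a face $F_1$ of $F_0$ whose solutions are mapped onto the three triples (9).

Choose $i$ with $a_i\ne b_i$, and write $\alpha=a_i$ and $\beta=b_i$. We obtain three variables of $I$, the *terminals*, whose joint values over the solutions in $F_1$ are exactly $(\beta,\alpha,\alpha)$, $(\alpha,\beta,\alpha)$ and $(\alpha,\alpha,\beta)$. In particular, the terminals are distinct. Let $f^1,f^2,f^3$ be solutions in $F_1$ attaining these values. All these objects depend only on $D$ and $\Gamma$.

Now let $H$ be given. We may assume that each row has at most three ones. Indeed, an equation $z_1+\dots+z_r=1$ with $r\ge4$ can be replaced by

$$z_1+z_2+z'=1,\qquad z'+z''=1,\qquad z''+z_3+\dots+z_r=1,$$

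and this induces an affine bijection of the sets $L(H)$ that matches their integer points.

Take a variable $x_u$ for each column. For each row, with columns $u_1,\dots,u_r$, take a copy of $I$ and identify its first $r$ terminals with $x_{u_1},\dots,x_{u_r}$. Let $Q$ be the polytope of the resulting $\Gamma$-system.

Define $g(z)$ by $x_u=\alpha+(\beta-\alpha)z_u$, and by $\sum_{j\le r}z_{u_j}f^j$ on the other variables of each copy. For $z\in L(H)$, the latter formula holds on the whole copy. Hence $g$ maps $S(H)$ to solutions. Put $\pi_u=(x_u-\alpha)/(\beta-\alpha)$.

Define $W$ by requiring each copy to lie in the affine hull of $F_1$, and each unused terminal to equal $\alpha$. Then Lemma 4(a) holds. Since the terminals lie between $\alpha$ and $\beta$ on $F_1$, the set $Q\cap W$ is a face. In each solution on this face, exactly one variable of each row equals $\beta$ and the others equal $\alpha$. This gives Lemma 4(b), and we take $\bar x=g(\bar z)$. □

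## 4 Conclusion

For an expressive family, requiring the cut to be tight at a known solution loses no generality: one primal call separates over any integer hull. This covers the travelling salesman polytopes, and it leads to a transformation for each of the families in Subsections 3.4 and 3.5.

Our results concern separation over a whole polyhedron. They do not conflict with the faster primal algorithms known for particular classes of inequalities. Also, the cut that we recover need not define a facet, even when the primal routine returns one. It would be interesting to know for which families one call can be made to produce a facet.

## References

Avis D, Deza M (1991) The cut cone, $L^1$ embeddability, complexity, and multicommodity flows. *Networks* 21: 595–617

Broadbent A, Grilo AB (2019) QMA-hardness of consistency of local density matrices with applications to quantum zero-knowledge. arXiv:1911.07782

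De Simone C (1990) The cut polytope and the Boolean quadric polytope. *Discrete Mathematics* 79: 71–75

Eisenbrand F, Rinaldi G, Ventura P (2003) Primal separation for 0/1 polytopes. *Mathematical Programming* 95: 475–491

Fiorini S, Massar S, Patra MK, Tiwary HR (2013) Generalised probabilistic theories and conic extensions of polytopes. arXiv:1310.4125

Garey MR, Johnson DS, Stockmeyer L (1976) Some simplified NP-complete graph problems. *Theoretical Computer Science* 1: 237–267

Goldreich O, Micali S, Wigderson A (1991) Proofs that yield nothing but their validity or all languages in NP have zero-knowledge proof systems. *Journal of the ACM* 38: 691–729

Grötschel M, Lovász L, Schrijver A (1988) *Geometric Algorithms and Combinatorial Optimization*. Springer, Berlin

Jonker R, Volgenant T (1983) Transforming asymmetric into symmetric traveling salesman problems. *Operations Research Letters* 2: 161–163

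Letchford AN, Lodi A (2002) Primal cutting plane algorithms revisited. *Mathematical Methods of Operations Research* 56: 67–81

Letchford AN, Lodi A (2003) Primal separation algorithms. *4OR* 1: 209–224

Liu Y-K (2007) The complexity of the consistency and N-representability problems for quantum states. arXiv:0712.3041

Maksimenko AN (2012) An analog of the Cook theorem for polytopes. *Russian Mathematics* 56: 28–34

Maksimenko AN (2014) A special role of Boolean quadratic polytopes among other combinatorial polytopes. arXiv:1408.0948

Maksimenko AN (2017) Boolean quadric polytopes are faces of linear ordering polytopes. arXiv:1704.06170

Padberg MW, Grötschel M (1985) Polyhedral computations. In: Lawler E, Lenstra J, Rinnooy Kan A, Shmoys D (eds) *The Traveling Salesman Problem*. Wiley, Chichester, pp 307–360

Papadimitriou CH, Steiglitz K (1977) On the complexity of local search for the traveling salesman problem. *SIAM Journal on Computing* 6: 76–83

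Rosenberg IG (1975) Reduction of bivalent maximization to the quadratic case. *Cahiers du Centre d'Études de Recherche Opérationnelle* 17: 71–74

Schrijver A (1986) *Theory of Linear and Integer Programming*. Wiley, Chichester

Thapper J, Živný S (2017) The power of Sherali–Adams relaxations for general-valued CSPs. *SIAM Journal on Computing* 46: 1241–1279. arXiv:1606.02577

Thapper J, Živný S (2018) The limits of SDP relaxations for general-valued CSPs. *ACM Transactions on Computation Theory* 10(3). arXiv:1612.01147

Walter M, Weltge S (2018) Extended formulations for radial cones. arXiv:1805.10325
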